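# Confidence from Fractional Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gammerman, Vovk and Vapnik measure the incertitude of a prediction of the support vector machine by the fraction of support vectors found after the test object is added with the opposite label. We show that, under the same i.i.d. assumption and with the same notion of validity, the count can be taken on the training set alone, and a support vector with a small Lagrange multiplier can be counted as a fraction. The resulting incertitude can be of order $1/l$, for $l$ training examples, when the original one equals 1. The proof also gives a high-probability bound on the error for both hard and soft margins. For the machine without threshold, its leading constant is within a factor of $1.22$ of the best possible. No permutation measure of impossibility can give the same guarantee.

## 1 THE PROBLEM

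Examples $z_i=(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$ are drawn independently from an unknown distribution $P$. From $z_1,\dots,z_l$ the support vector (SV) machine constructs $f(x)=w\cdot x+b$ by solving

$$\Phi=\tfrac12\|w\|^2+C\sum_i\xi_i^2\to\min,\qquad y_if(x_i)\ge1-\xi_i. \tag{1}$$

Its prediction for $y_{l+1}$ is $\hat y=\operatorname{sign}f(x_{l+1})$, with ties broken arbitrarily. The *support vectors* are the training examples with $y_if(x_i)\le1$, and we let $N$ be their number. How far can $\hat y$ be trusted?

Gammerman, Vovk and Vapnik [5] answer with a *measure of impossibility*: a function $p(z_1,\dots,z_{l+1})\ge0$ whose expectation is at most 1 whatever $P$ is. The *incertitude* of $\hat y$ is the value that $1/p$ takes if $y_{l+1}=-\hat y$. Their main result is that, for continuous $P$, one can achieve the incertitude

$$\frac{\#\mathrm{SV}(-\hat y)}{l+1}. \tag{2}$$

Here $\mathrm{SV}(-\hat y)$ is the set of support vectors in the *wrong picture*, which consists of the training set and $(x_{l+1},-\hat y)$.

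Section 8.2 of [5] notes two weaknesses of (2). The false label may create many new support vectors (*distortion*), and each support vector counts as one however little it contributes. The remedy suggested there is to use the Lagrange multipliers in the wrong picture. This line of work led to conformal prediction [10, 13].

Other work bounds the probability of error directly. High-probability bounds in terms of $N$ are given in [3, 4, 6, 7], and Calafiore [2] has found the exact worst case for general optimization rules. These bounds are vacuous when all examples are support vectors. The leave-one-out estimates of Joachims [9] and of Vapnik and Chapelle [12] take the sizes of the multipliers into account, but they bound the expected error by an expectation that we cannot observe. For the hard-margin machine, Hanneke and Kontorovich [8], following [1, 7], bound the error by a universal constant times $(R^2\|w\|^2+\ln(1/\delta))/l$ with probability $1-\delta$, where $R$ is the radius of the data.

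We give one bound that interpolates between the number of support vectors and the margin. It applies to the soft-margin machine of [5], and it yields an incertitude in the sense of [5].

## 2 CONFIDENCE FROM THE TRAINING SET

This section states the results. The proofs occupy Sections 3–7.

In [5] the threshold $b$ is *free* and $C<\infty$. We also allow the *homogeneous* machine, in which $b=0$, and the hard margin $C=\infty$, in which all $\xi_i=0$. A non-empty training set is *proper* if (1) is feasible and, when $b$ is free, both labels occur. The solution is then unique (cf. [5, Lemma 1]). A feasible point is the solution if and only if there are multipliers $\alpha_i\ge0$ with

$$w=\sum_i\alpha_iy_ix_i,\qquad \xi_i=\frac{\alpha_i}{2C},\qquad \alpha_i\bigl(y_if(x_i)-1+\xi_i\bigr)=0, \tag{3}$$

and with $\sum_i\alpha_iy_i=0$ when $b$ is free. If the multipliers are not unique, we take those of least Euclidean norm. These conditions imply $\sum_i\alpha_i=2\Phi>0$.

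Let $R=\max_{i\le l}\|x_i\|$. The *weight* of the $i$th training example is

$$\gamma_i=\sigma\,(R^2\alpha_i+\xi_i),$$

where $\sigma=4$ for a free threshold and $\sigma=1$ for the homogeneous machine. A similar combination of $\alpha_i$ and $\xi_i$ appears in [9]. Put $\kappa=2/\sqrt e<1.214$, fix $0<t<\beta<1$ in advance, and define

$$M=\frac1{\beta-t}+\sum_{i=1}^l\min\left\{\frac{\kappa\gamma_i}{(1-\beta)^2},\ \frac1{\beta-t}\right\}. \tag{4}$$

Let $\varepsilon=P\{(x,y):yf(x)\le0\}$. We call a function $\mu$ of the training set a *valid incertitude* if

$$p=\frac{\mathbf 1\{y_{l+1}f(x_{l+1})\le0\}}{\mu}$$

is a measure of impossibility, that is, if $\mathbf E(\varepsilon/\mu)\le1$ for all $P$. Validity implies that, for each $s>0$, the probability of a wrong prediction with $\mu\le s$ is at most $s$. On improper training sets we put $M=\mu=\infty$ and $\varepsilon=1$.

**Theorem 1** *For all $n$, $l$ and $C$, the incertitude*

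$$\mu=\frac{M+\frac2t\ln\frac1t}{(1-t)^2(l+1)} \tag{5}$$

*is valid. Moreover, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\varepsilon\le\frac{M+\frac1t\ln\frac1{t\delta}}{(1-t)(l+1)}. \tag{6}$$

The machine is trained only once, and the wrong picture is never formed. Write $\Gamma=\sum_i\gamma_i$. Three choices of the parameters are of interest; the constants in $O(\cdot)$ are absolute.

- For $\beta=0.4$ and $t=0.1$, we have $(l+1)\mu\le4.2\sum_i\min(\gamma_i,1)+61$.
- For $\beta=1-t$ and $t$ small, $(l+1)\mu\le(1+O(t))N+O(\frac1t\ln\frac1t)$.
- For $\beta=2t$ and $t$ small, $(l+1)\mu\le(\kappa+O(t))\Gamma+O(\frac1t\ln\frac1t)$.

For the homogeneous machine, the coefficients of $N$ and $\Gamma$ cannot be less than 1 (Section 7). If its margin is hard, then $\Gamma=R^2\|w\|^2$, and (6) with $\beta=0.1$ and $t=0.05$ gives

$$\varepsilon\le\frac{1.6\,R^2\|w\|^2+22\ln(1/\delta)+85}{l+1}.$$

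For either machine, suppose that some $w$ of norm $W$ satisfies the constraints in (1) without slack. Then $\sum_i\alpha_i\le W^2$, and so $\Gamma\le\sigma(R^2+\frac1{2C})W^2$. Thus (5) is $O(1/l)$ for all bounded data separable with a fixed margin. The incertitude (2) does not have this property.

**Example** Let $b$ be free, $C<\infty$, $n=1$ and $x=y$, and suppose both labels occur in the training set. Allow one extra example with a false label, say $(1,-1)$. By (3) and $\sum_i\alpha_iy_i=0$, $w$ is twice the sum of the multipliers of the copies of $(-1,-1)$. If these vanished, $f$ would be a constant not exceeding $-1$. Exactly the positive examples would then have $\alpha_i>0$, which is impossible. Hence $-1<f(-1)<f(1)$, and $\sum_i\alpha_iy_i=0$ gives $f(1)<1$. So all slacks are positive, with or without the extra example.

By continuity this remains true for the continuous distribution $x=y(1+sU)$, with $U$ uniform on $[0,1]$ and $s\in(0,1)$ small enough for the given $l$ and $C$. Then $N=l$ and (2) equals 1. On the other hand $\Gamma\le16+2/C$, so (5) is $O(1/l)$.

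When only $N$ is used, the constants can be made much smaller.

**Theorem 2** *For every fixed $\nu>0$, the incertitude*

$$\mu=\Bigl(1+\frac1{e\nu}\Bigr)\frac{N+\nu}{l+\nu}$$

*is valid. In particular, $1.37\,(N+1)/(l+1)$ is valid.*

The measures constructed in [5] are *permutation* measures of impossibility: they average to 1 over the orderings of any $l+1$ distinct examples. Section 8.5 of [5] asks whether the i.i.d. assumption offers anything more. For the guarantees above it does, by an unbounded factor.

**Theorem 3** *Let $n\ge l\ge3$. For every permutation measure of impossibility there are a proper training set and a test object for which it assigns to $\hat y$ an incertitude of at least $(\ln l-1)(N+1)/(l+1)$.*

## 3 DELETION SYSTEMS

Theorem 1 rests on a deterministic inequality. Let $S$ be a finite set and $H$ a Euclidean space. For each $i\in S$, let $d_i:H\to\mathbb R$ be an affine function whose gradient has norm at most 1.

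A *deletion system* on $S$ is a family $\mathcal F$ of subsets of $S$ in which each $B\in\mathcal F$ carries a point $v_B\in H$ and numbers $\gamma_i^B\ge0$, $i\in S$. We require two conditions.

1. If $i\in B$, then $d_i(v_B)\ge1$ and $\gamma_i^B=0$. If $i\notin B$, then $d_i(v_B)\le0$.
2. For all $B,B'\in\mathcal F$,

$$\|v_B-v_{B'}\|^2\le\sum_{i\in B'}\gamma_i^Bd_i(v_{B'})+\sum_{i\in B}\gamma_i^{B'}d_i(v_B). \tag{7}$$

Both conditions are preserved by passing to a subfamily. They are also preserved by removing from $S$ an element that belongs to all the sets of the family, or to none.

**Lemma 1** *Let $0<\beta<1$ and $a=\kappa\beta/(1-\beta)^2$. In every deletion system,*

$$\sum_{B\in\mathcal F}\beta^{|B|}e^{-a\Gamma_B}\le1,\qquad\text{where }\Gamma_B=\sum_{i\in S}\gamma_i^B.$$

**Proof** Put

$$h(\lambda)=\beta\max_{d\ge1}\,d\,e^{-\lambda(1-\beta)^2d^2}\quad(\lambda>0),\qquad a(\lambda)=\int_\lambda^\infty h\quad(\lambda\ge0).$$

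The maximum of $de^{-sd^2}$ over $d\ge1$ is $(2es)^{-1/2}$ for $s\le\frac12$ and $e^{-s}$ for $s\ge\frac12$. Each piece integrates to $e^{-1/2}$. Hence $a(0)=a$, the function $h$ is continuous, and $h(0+)=\infty$.

We show by induction on $|S|$ that

$$Z(c,\lambda):=\sum_{B\in\mathcal F}\beta^{|B|}\exp\bigl(-a(\lambda)\Gamma_B-\lambda\|v_B-c\|^2\bigr)\le1 \tag{8}$$

for all $c\in H$ and $\lambda\ge0$. The lemma is the case $\lambda=0$. Inequality (8) is obvious if $|\mathcal F|\le1$, which covers $S=\emptyset$. Suppose that $|\mathcal F|\ge2$ and $\sup Z>1$.

*The supremum is attained at some $\lambda>0$.* By condition 1 the points $v_B$ are at mutual distances at least 1. So some $\Gamma_B$ is positive, by (7). Also $Z(c,\lambda)\le1+|\mathcal F|e^{-\lambda/4}$, since at most one $v_B$ is closer than $\frac12$ to $c$. Projecting $c$ onto the convex hull of the $v_B$ does not decrease $Z$. By compactness, $Z$ has a global maximum $(c,\lambda)$. Since $h(0+)=\infty$ and some $\Gamma_B>0$, we have $\partial Z/\partial\lambda\to+\infty$ as $\lambda\downarrow0$ for fixed $c$. Therefore $\lambda>0$.

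*Choice of an element of $S$.* Draw $B$ with probability proportional to its term in $Z(c,\lambda)$, and write $\langle\cdot\rangle$ for the mean. The derivatives of $Z$ in $c$ and $\lambda$ vanish, so

$$c=\langle v_B\rangle,\qquad h(\lambda)\langle\Gamma_B\rangle=\langle\|v_B-c\|^2\rangle.$$

Let $D_i=\langle d_i(v_B)\mathbf 1\{i\in B\}\rangle$. Averaging (7) over independent $B$ and $B'$ gives

$$\langle\|v_B-c\|^2\rangle\le\sum_i\langle\gamma_i^B\rangle D_i.$$

As $\langle\Gamma_B\rangle>0$, there is an $i$ with $D:=D_i\ge h(\lambda)>0$. Fix this $i$. Condition 1 gives $d_i(c)=\langle d_i(v_B)\rangle\le D$.

*Shift of the centre.* For $d\ge1$ let

$$G(d)=\ln(\beta d/D)-\lambda(d-D)_+^2.$$

Then $G(d)\le0$. This is clear if $\beta d\le D$. Otherwise $d-D>(1-\beta)d$, and it follows from $h(\lambda)\le D$.

The function $G$ is concave and differentiable, and it attains its maximum on $[1,\infty)$ at some $d^*$. Put $s=(d^*-D)_+$. The concave function $\ln(\beta d/D)-\lambda(2s(d-D)-s^2)$ has the same value and derivative at $d^*$ as $G$. It is therefore also maximized at $d^*$, whence

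$$\beta d\le D\,e^{\lambda(2s(d-D)-s^2)}\qquad(d\ge1). \tag{9}$$

Let $c'=c+s\nabla d_i$. Since $\|\nabla d_i\|\le1$ and $d_i(c)\le D$, every $v\in H$ satisfies

$$\|v-c'\|^2\le\|v-c\|^2-2s(d_i(v)-D)+s^2.$$

Together with (9), this shows that for $B\ni i$,

$$\beta\,d_i(v_B)\,e^{-\lambda\|v_B-c\|^2}\le D\,e^{-\lambda\|v_B-c'\|^2}.$$

Multiply by $\beta^{|B|-1}e^{-a(\lambda)\Gamma_B}$ and sum over $B\ni i$. The left side becomes $D\,Z(c,\lambda)$. The right side becomes $D\,Z'(c',\lambda)$, where $Z'$ is the sum (8) for the deletion system $\{B\setminus\{i\}:i\in B\in\mathcal F\}$ on $S\setminus\{i\}$. By induction $Z'\le1$. Hence $Z(c,\lambda)\le1$, a contradiction. □

**Remark 1** Two ideas used here should be credited to Hanneke and Kontorovich [8], as we recall their argument: counting sets of deleted examples that are all misclassified, and bounding the variance of a random solution through the Kuhn–Tucker conditions. The new step is the maximization over $(c,\lambda)$, which produces the constant $\kappa$.

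## 4 THE SV MACHINE AS A DELETION SYSTEM

Consider a sample $z_1,\dots,z_m$. Call $B\subseteq\{1,\dots,m\}$ an *error set* if the examples outside $B$ form a proper training set and the machine trained on them has $y_if(x_i)\le0$ for all $i\in B$. Let $\alpha_i^B$ be the multipliers of this machine, with $\alpha_i^B=0$ for $i\in B$.

**Lemma 2** *Suppose $\|x_i\|\le R$ for all $i\le m$, and let $\rho^2=R^2+\frac1{2C}$. Then the error sets form a deletion system with $\gamma_i^B=\sigma\rho^2\alpha_i^B$.*

**Proof** We use the standard reduction of quadratic slacks to a hard margin. Let $\tilde x_i=(x_i,y_ie_i/\sqrt{2C})\in\mathbb R^{n+m}$, where the $e_i$ are the coordinate vectors of $\mathbb R^m$. Then $\|\tilde x_i\|\le\rho$. For an error set $B$ with multipliers $\alpha_i$ and threshold $b$, put

$$\tilde w=\sum_i\alpha_iy_i\tilde x_i,\qquad d_i=1-y_i(\tilde w\cdot\tilde x_i+b)=1-y_if(x_i)-\frac{\alpha_i}{2C}.$$

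By (1) and (3), $d_i\ge1$ on $B$, $d_i\le0$ outside $B$, and $\alpha_id_i=0$ for all $i$. This gives condition 1, and also $\sum_i\alpha_i=\|\tilde w\|^2$.

Mark with primes the quantities belonging to a second error set $B'$. Then

$$\|\tilde w-\tilde w'\|^2=\sum_i(\alpha_i-\alpha_i')(d_i'-d_i)=\sum_i\alpha_id_i'+\sum_i\alpha_i'd_i.$$

For a free threshold, the first equality uses $\sum_i(\alpha_i-\alpha'_i)y_i=0$. Hence

$$Q:=\sum_{i\in B'}\alpha_id_i'+\sum_{i\in B}\alpha_i'd_i=\|\tilde w-\tilde w'\|^2+\sum_{i\notin B'}\alpha_i|d_i'|+\sum_{i\notin B}\alpha_i'|d_i|. \tag{10}$$

We need $\|v_B-v_{B'}\|^2\le\sigma\rho^2Q$. For the homogeneous machine, take $v_B=\rho\tilde w$. Then $d_i$ is an affine function of $v_B$ with gradient of norm at most 1, and (10) gives the inequality.

For a free threshold, take $v_B=\sqrt2\,(\rho\tilde w,b)$. Again $d_i$ has gradient of norm at most 1. Put $u=\rho\|\tilde w-\tilde w'\|$ and $\Delta=b-b'$, and assume by symmetry that $\Delta\ge0$. Then

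$$\|v_B-v_{B'}\|^2=2u^2+2\Delta^2=4u^2+2(\Delta-u)(\Delta+u). \tag{11}$$

If $\Delta\le u$, this is at most $4u^2\le4\rho^2Q$.

Suppose $\Delta>u$. Then $(\tilde w-\tilde w')\cdot\tilde x_i+\Delta\ge\Delta-u$ for all $i$. So a negative example with $\alpha_i>0$ has $d_i'\le-(\Delta-u)$, and a positive example with $\alpha_i'>0$ has $d_i\le-(\Delta-u)$. Each class carries half of the sum of the multipliers. Writing $X=\rho\|\tilde w\|$ and $Y=\rho\|\tilde w'\|$, we obtain from (10)

$$4\rho^2Q\ge4u^2+2(\Delta-u)(X^2+Y^2). \tag{12}$$

A negative example outside $B$ shows that $b\le X-1$. A positive example outside $B'$ shows that $b'\ge1-Y$. Also $u\le X+Y$. Therefore

$$\Delta+u\le2X+2Y-2\le X^2+Y^2,$$

and comparing (11) with (12) completes the proof. □

## 5 FROM COUNTING TO CONFIDENCE

Lemma 1 charges the full weight of every support vector. Applying it to a random part of the sample caps the weights and lets $R$ depend on the training set. The device of a random subset is familiar from Tuza's inequality for pairs of sets [11].

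**Lemma 3** *For any sample $z_1,\dots,z_m$,*

$$\sum_Bt^{|B|}e^{-tM_B}\le1,$$

*where $B$ ranges over the error sets and $M_B$ is (4) computed from the examples outside $B$.*

**Proof** For each error set $B$, choose $j(B)\notin B$ for which $\|x_{j(B)}\|$ is largest. Let $\gamma_i^B$ be the weights computed with this radius.

Fix $U\subseteq\{1,\dots,m\}$, and let $\mathcal F_U$ consist of the error sets $B\subseteq U$ with $j(B)\notin U$. All of them have the same radius $R=\max_{i\notin U}\|x_i\|$, and all of them contain every index $i$ with $\|x_i\|>R$. Remove those indices from the sample and from the sets; this can only increase $\beta^{|B|}$. By Lemma 2 we now have a deletion system. Remove also the indices outside $U$, which belong to none of its sets. Lemma 1 gives

$$\sum_{B\in\mathcal F_U}\beta^{|B|}\exp\Bigl(-a\sum_{i\in U}\gamma_i^B\Bigr)\le1.$$

Now put each index into $U$ independently with probability $\eta=t/\beta$, and take expectations:

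$$\sum_Bt^{|B|}(1-\eta)\prod_{i\notin B,\ i\ne j(B)}\bigl(1-\eta+\eta e^{-a\gamma_i^B}\bigr)\le1.$$

We have $1-\eta\ge e^{-\eta/(1-\eta)}=e^{-t/(\beta-t)}$. Each factor of the product is at least $1-\eta$. By convexity it is also at least $e^{-\eta a\gamma_i^B}$, and $\eta a=t\kappa/(1-\beta)^2$. So the term for $B$ is at least $t^{|B|}e^{-tM_B}$. □

We pass to probabilities through the moments of $\varepsilon$, as Zhivotovskiy [16] did for compression schemes.

**Proof of Theorem 1** Apply Lemma 3 to $l+q$ independent examples, where $q\ge0$, and keep only the sets of size $q$. Given a proper training set outside such a $B$, the probability that $B$ is an error set is $\varepsilon^q$. Hence

$$\binom{l+q}{q}t^q\,\mathbf E\bigl(\varepsilon^qe^{-tM}\bigr)\le1.$$

Use $\binom{l+q}q\ge(l+1)^q/q!$, multiply by $(1-t)^q$, and sum over $q$. With $X=(1-t)(l+1)\varepsilon$, the result is

$$\mathbf E\,e^{t(X-M)}\le1/t. \tag{13}$$

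Markov's inequality now gives (6).

Let $c=\frac2t\ln\frac1t$. Since $s_+\le e^{ts}/(et)$ for all real $s$,

$$\frac X{M+c}\le1+\frac{(X-M-c)_+}c\le1+\frac{e^{t(X-M-c)}}{etc}.$$

By (13) and $\ln(1/t)\ge1-t$,

$$\mathbf E\frac X{M+c}\le1+\frac t{2e\ln(1/t)}\le\frac1{1-t}.$$

Since $\varepsilon/\mu=(1-t)X/(M+c)$, the incertitude (5) is valid. □

## 6 WHOLE SUPPORT VECTORS

The proof of Theorem 2 starts from the moment relations of Campi and Garatti [3, 4], which we derive in the form needed. They used these relations for tail probabilities, whereas we bound an expected ratio.

**Proof of Theorem 2** Let $V=P\{yf(x)\le1\}$, so that $V\ge\varepsilon$. Let $A_k$ be the event that $z_1,\dots,z_k$ is a proper training set consisting entirely of support vectors, and let $V_k$ be the value of $V$ for this set.

By (3), the support vectors of a proper set form a proper set with the same solution. Adding examples with $yf(x)>1$ does not change the solution either. Hence, for a training set of size $j$ and any $g\ge0$,

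$$\mathbf E\bigl[g(N,V);\text{ proper}\bigr]=\sum_k\binom jk\mathbf E\bigl[g(k,V_k)(1-V_k)^{j-k};A_k\bigr]. \tag{14}$$

Take $g=1$ and average over $j$ distributed binomially with parameters $l$ and $\theta$. This gives

$$\sum_k\binom lk\mathbf E\bigl[\theta^k(1-\theta V_k)^{l-k};A_k\bigr]\le1\qquad(0\le\theta\le1). \tag{15}$$

We claim that, for $0<r\le L$ and $v\in[0,1]$,

$$\int_0^1\theta^{r-1}(1-\theta v)^{L-r}d\theta\ \ge\ e\Bigl(\frac{Lv}r-1\Bigr)_+(1-v)^{L-r}. \tag{16}$$

We may assume that $v<1$ and $x:=Lv/r-1>0$, since otherwise the right side vanishes. Substitute $\theta=e^{-s}$ and divide by $(1-v)^{L-r}$. The left side becomes $\int_0^\infty e^{\psi(s)}ds$, where $\psi(0)=0$ and

$$\psi'(s)=\frac{Lve^{-s}-r}{1-ve^{-s}}\ge\frac{Lve^{-s}-r}{1-r/L}.$$

The last inequality holds for either sign of the numerator. Let $T$ be exponential with mean $x$. Then

$$\mathbf E\psi(T)=\int_0^\infty\psi'(s)e^{-s/x}ds\ge\frac{Lvx/(1+x)-rx}{1-r/L}=0.$$

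By Jensen's inequality, $\int_0^\infty e^\psi=x\,\mathbf Ee^{\psi(T)+T/x}\ge ex$. This proves (16).

Integrate (15) against $\theta^{\nu-1}d\theta$. Apply (16) with $r=k+\nu$ and $L=l+\nu$, and then (14) with $j=l$. We obtain

$$\mathbf E\left[\Bigl(\frac{(l+\nu)V}{N+\nu}-1\Bigr)_+;\text{ proper}\right]\le\frac1{e\nu},$$

which implies $\mathbf E(\varepsilon/\mu)\le1$. □

## 7 LOWER BOUNDS

We first check the claim about the leading coefficients. Take the homogeneous machine. Let all labels be 1, and let $x$ be uniform on the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^n$. As $n\to\infty$, the training objects are distinct with probability tending to 1. In that case

$$\alpha_i=\Bigl(1-\frac{l-1}n+\frac1{2C}\Bigr)^{-1},$$

and every unseen vertex has $f(x)<0$. Thus $N=l$, $\Gamma\to l$ and $\varepsilon\to1$. So if $(c\Gamma+c')/(l+1)$ or $(cN+c')/(l+1)$ is valid for all $n$ and $l$, then $c\ge1$. The same example applies to bounds of the form (6).

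**Proof of Theorem 3** Take orthogonal vectors $g_0,\dots,g_{l-1}$ with $\|g_0\|=K$ and $\|g_i\|=K^2$ for $i\ge1$, where $K$ is large. Our $l+1$ examples are two *anchors*, $(g_0,1)$ and $(-g_0,-1)$, and the positive examples

$$x_1=g_1-g_0,\qquad x_i=g_i-2g_{i-1}+2g_0\quad(2\le i\le l-1).$$

Fix $j\in\{1,\dots,l-1\}$ and train on the anchors and $x_1,\dots,x_{j-1}$. Write $v_i=w\cdot g_i$. By (3), $v_i=0$ for $i\ge j$.

The choice $b=0$, $v_i=2^i$ for $i<j$, is feasible without slack and has $\Phi=\frac12K^{-2}+O(K^{-4})$. So at the optimum, as $K\to\infty$, the slacks tend to 0 and $v_0\le1+o(1)$. The anchors give $v_0\pm b\ge1-o(1)$, whence $v_0\to1$ and $b\to0$. The remaining constraints give, by induction, $v_i\ge2-o(1)$ for $1\le i<j$. Consequently

$$f(x_j)\le-1+o(1),\qquad f(x_i)=2v_0+b\to2\quad(i>j).$$

Take $K$ large enough for all $j$. Adding the $x_i$ with $i>j$ then changes neither the solution nor the support vectors. So the machine trained on all the examples except $x_j$ misclassifies $x_j$ and has $N\le j+1$.

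If the theorem failed for a permutation measure $p$, we would have

$$p>\frac{l+1}{(\ln l-1)(j+2)}$$

on every ordering that ends with $x_j$. The average of $p$ over all orderings would then exceed

$$\frac1{\ln l-1}\sum_{j=1}^{l-1}\frac1{j+2}>1,$$

which is a contradiction. □

**Remark 2** Vovk [14] has used the i.i.d. assumption to improve inductive conformal predictors by factors of up to $e$. He has also shown [15] that any measure of impossibility can be replaced by a permutation one while losing at most a factor of $e$ on average. Theorem 3 is consistent with this, because it concerns a guarantee holding on every data set.

## 8 DISCUSSION

### 8.1 COMBINING THE INCERTITUDES

Neither of our incertitudes is smaller than (2) on every data set. However, mixtures of measures of impossibility are again measures of impossibility. For continuous $P$ and any fixed $s\in(0,1)$, one can therefore achieve an incertitude of at most

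$$\min\left\{\frac1{1-s}\cdot\frac{\#\mathrm{SV}(-\hat y)}{l+1},\ \frac\mu s\right\},$$

with $\mu$ as in (5). This exceeds (2) by a factor of at most $1/(1-s)$. In the example of Section 2 it is smaller than (2) by a factor of order $l$.

### 8.2 DEPENDENCE ON THE TEST OBJECT

Fix $r\ge1$ and define error sets by $y_if(x_i)\le1-r$. Dividing $v_B$, $d_i$ and $\gamma_i^B$ by $r$ in Lemma 2 again gives a deletion system. So Theorem 1 holds with $\gamma_i/r$ in place of $\gamma_i$ and with the event $yf(x)\le1-r$ in place of $yf(x)\le0$. This gives a smaller incertitude to test objects with $|f(x_{l+1})|\ge r-1$. Several values of $r$ can be mixed as above.

### 8.3 THE BEST CONSTANT

For the homogeneous machine, the best coefficient of $\Gamma$ lies between 1 and $2/\sqrt e$, and we have not determined it. The excess comes from the values $d>1$ in the definition of $h$, that is, from deleted examples lying far on the wrong side of the hyperplane. We also do not know whether the factor $\sigma=4$ for a free threshold can be reduced.
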